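# Convex hull classes, discrepancy, minimax risk and neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution-free minimax risk of regression over every bounded convex class, within absolute constants and at every sample size. For a target in the class it is $\min_m\{s_{m+1}^2+m/n\}$, where $s_m$ is a normalized discrepancy on $m$ points. For a target outside the class, one local Rademacher average is added, and least squares is optimal among estimators with values in the class. We also prove a converse to risk bounds for model selection. For every dictionary and every input distribution, the best balance of $m$-term approximation error against $m/n$ bounds the minimax risk from below. Penalized least squares is therefore minimax, within a logarithmic factor, on the convex hull of any dictionary of finite dimension. For convex combinations of threshold networks on $\mathbb R^d$ with a fixed architecture, the exponent is $(d+1)/(2d+1)$ at every depth.

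## 1. Introduction

An estimator built from a few members of a large dictionary must trade approximation error against size. Let the data $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, with $|Y|\le2$. Write $\mu$ for the law of $X$, $\|\cdot\|$ for the norm of $L_2(\mu)$, and $f^*(x)=E[Y|X=x]$ for the target. Let $\Phi$ be a dictionary of functions bounded by 1, let $\mathcal F_m$ consist of its $m$-term convex combinations, and let $\mathcal C=\bigcup_m\mathcal F_m$. Every convex class bounded by 1 arises in this way, being its own hull. With $f_{\mathcal C}$ the projection of $f^*$ onto the closure of $\mathcal C$, the regret of $f$ and the cost of using only $m$ terms are

$$\mathcal E(f)=\|f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2,\qquad a_m^2(\mu)=\sup_{f^*\in L_2(\mu)}\ \inf_{f\in\mathcal F_m}\mathcal E(f).$$

Say that $\Phi$ has dimension $D\ge1$ if its empirical $l_2$ covering numbers are at most $(3/\delta)^D$ at every radius $\delta\le1$. Cheang and Barron [8], extending Lee *et al* [12], select $m$ by penalized least squares. Using an empirical version of $a_m^2$, they bound the expected regret by a multiple of

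$$\min_m\left\{a_m^2+\frac{mD\log n}{n}\right\}.\tag{1}$$

The general estimate $a_m^2\le4/m$ then gives the rate $\sqrt{D\log n/n}$. This leaves two questions. Does (1) measure the difficulty of the problem, or only the performance of one method? And which property of $\Phi$ determines that difficulty?

To state the answers, let $R_n(\mu)$ be the minimax value of $E\|\hat f-f^*\|^2$ when $\mu$ is known and $f^*\in\mathcal C$. Let $R_n$ be the minimax value when $\mu$ is also unknown and arbitrary. All estimators are allowed in both. Let $\bar R_n$ be the minimax value of $E\mathcal E(\hat f)$ over all laws of $(X,Y)$, for estimators with values in $\mathcal C$. Thus $R_n(\mu)\le R_n\le\bar R_n$.

Let $s_m$ be the supremum of those $s\ge0$ for which the restriction of $\mathcal C$ to some $m$ points contains a translate of $[-s,s]^m$. Then $1\ge s_1\ge s_2\ge\cdots$, and comparison of support functions gives

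$$s_m\le\sup_{x_1,\dots,x_m}\ \min_{\|u\|_1=1}\ \sup_{\phi\in\Phi}\Big|\sum_{i=1}^mu_i\phi(x_i)\Big|,\tag{2}$$

with equality when $\Phi=-\Phi$. Taking $u_i=\pm1/m$ shows that $ms_m$ is at most the combinatorial discrepancy of $\Phi$ on $m$ points. We prove, with absolute constants and no assumption on $\Phi$, that

$$R_n\asymp r_n^2:=\min_{m\ge0}\left\{s_{m+1}^2+\frac mn\right\},\tag{3}$$

and we determine $\bar R_n$ with the same precision. We also prove, for every $\Phi$ and every $\mu$, the following converse to (1):

$$\min_{m\ge1}\left\{a_m^2(\mu)+\frac mn\right\}\le166\,R_n(\mu)+\frac{83}{n}.\tag{4}$$

Earlier descriptions of minimax risk use the metric entropy of the class at a given design; see Birgé [5], Yang and Barron [27], and Neykov [19]. The numbers $s_m$ invert the fat-shattering dimension, whose finiteness characterizes learnability [2]. Mendelson and Vershynin [18] compare that dimension with entropy at the cost of a logarithm. Rudelson and Vershynin [23] remove the logarithm when the dimension decays regularly. Together with the risk bounds of Rakhlin *et al* [21], these results give the rate (3) when $s_m$ behaves as a power of $m$. Here convexity replaces all regularity assumptions. Without convexity the formula is false, since a logarithmic factor is then sometimes necessary [21]. For targets outside the class, Liang *et al* [14] give an upper bound by an offset Rademacher average and a lower bound by a difference of two such averages.

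On the side of approximation, Makovoz [15] improved the order $1/m$ for compact dictionaries. Siegel and Xu [24] and Li and Siegel [13] showed that orthogonal greedy approximants attain the entropy numbers of the hull. Those approximants need not lie in the hull, so they do not bound $a_m$. Discrepancy was related to shattering by convex hulls in the study of boosting [1], [9].

Throughout, $c$ and $C$ are positive absolute constants whose values may change. Other dependence is displayed. We assume measurability and the existence of empirical minimizers.

## 2. A Local Look at Covering Numbers

For a probability $Q$ of finite support, let $N(t,\mathcal G)$ be the largest size of a $t$-separated subset of $\mathcal G$ in $L_2(Q)$. The fat-shattering dimension $v(\mathcal G,s)$ is the largest $m$ for which there are points $x_i$ and levels $h_i$, $i\le m$, with this property: for every sign vector $\sigma$, some $g\in\mathcal G$ has $\sigma_i(g(x_i)-h_i)\ge s$ for all $i$. A convex set meeting every closed orthant contains the origin. So for convex $\mathcal G$ the property says that the restriction contains $h+[-s,s]^m$.

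We use two known bounds, valid for every $Q$. By [18, Theorem 1], if $\mathcal H$ is bounded by 1, then

$$\log N(t,\mathcal H)\le C\,v(\mathcal H,ct)\log(2/t),\qquad0<t<1.\tag{5}$$

By [23, Theorem 4.1], for any class $\mathcal H$,

$$v(\mathcal H,s)\le m\tau/s\ \text{ for all }s\ge\tau\quad\Longrightarrow\quad\log N(C\tau,\mathcal H)\le Cm.\tag{6}$$

Our main lemma replaces the uniform bound in (5) by the $L_2$ diameter.

**Lemma 1.** Let $\mathcal G$ be a bounded convex class on a finite set, with diameter at most $R$ in $L_2(Q)$. Then

$$\log N(t,\mathcal G)\le C\,v(\mathcal G,ct)\log(2R/t),\qquad0<t\le R.$$

**Proof.** The plan is to find a few points such that fixing the function values there forces the decay required in (6).

After changing $c$, we may assume that $\mathcal G$ is closed. For a compact convex class $A$, let $A_S$ be its restriction to a set $S$ of points, and put

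$$\Psi_A(\epsilon)=\max_S\ \log\frac{\mathrm{vol}(A_S)}{\epsilon^{|S|}},\qquad\mathrm{vol}(A_\emptyset)=1.$$

Call a maximizing set $\epsilon$-extremal for $A$.

*Step 1: an $\epsilon$-extremal set $S$ for $\mathcal G$ has $|S|\le Cv(\mathcal G,c\epsilon)$.* Suppose $m=|S|\ge1$, so that $\mathrm{vol}(\mathcal G_S)>0$. Adding one coordinate segment at a time, and then using extremality, gives

$$\mathrm{vol}(\mathcal G_S+[0,\epsilon]^m)=\sum_{T\subset S}\epsilon^{m-|T|}\mathrm{vol}(\mathcal G_T)\le2^m\mathrm{vol}(\mathcal G_S).$$

The function $z\mapsto\mathrm{vol}(\mathcal G_S\cap(z-[0,\epsilon]^m))$ is supported on this Minkowski sum and has integral $\epsilon^m\mathrm{vol}(\mathcal G_S)$. Hence some cube of side $\epsilon$ meets $\mathcal G_S$ in volume at least $(\epsilon/2)^m$.

For the uniform distribution on $S$, an $L_2$ ball of radius $\epsilon/20$ has volume at most $(\sqrt{2\pi e}\,\epsilon/20)^m\le(\epsilon/4)^m$. The intersection therefore contains $2^m$ points that are $\epsilon/20$-separated. Translate it, rescale it, and apply (5) to obtain the claim.

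*Step 2: passage to differences.* Let $K=\mathcal G-\mathcal G$. The Brunn–Minkowski inequality and the difference body inequality [22] give

$$2^{|T|}\mathrm{vol}(\mathcal G_T)\le\mathrm{vol}(K_T)\le4^{|T|}\mathrm{vol}(\mathcal G_T).$$

Thus $\Psi_{\mathcal G}(\epsilon/2)\le\Psi_K(\epsilon)\le\Psi_{\mathcal G}(\epsilon/4)$. From now on, let $S$ be $\epsilon$-extremal for $K$, with $m=|S|$. If $S'$ is $\epsilon/8$-extremal for $\mathcal G$, then

$$m\log2\le\Psi_K(\epsilon/2)-\Psi_K(\epsilon)\le\Psi_{\mathcal G}(\epsilon/8)-\Psi_{\mathcal G}(\epsilon/2)\le|S'|\log4.$$

By Step 1, $m\le Cv(\mathcal G,c\epsilon)$.

*Step 3: the section $K^0=\{g\in K:g=0\text{ on }S\}$ has regular decay.* Let $T$ be a set of $k\ge1$ points outside $S$. The Rogers–Shephard inequality for a projection and a complementary section [22], applied to $K_{S\cup T}$, reads

$$\mathrm{vol}(K_S)\,\mathrm{vol}(K^0_T)\le\binom{m+k}{k}\mathrm{vol}(K_{S\cup T}).$$

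By extremality, $\mathrm{vol}(K^0_T)\le\binom{m+k}{k}\epsilon^k$. If $K^0$ shatters $T$ at scale $s$, it follows that $2s\le e\epsilon(1+m/k)$. For $s\ge e\epsilon$ this gives $k\le me\epsilon/s$. No point of $S$ can be shattered by $K^0$, so (6) yields

$$\log N(C\epsilon,K^0)\le Cm.$$

*Step 4: covering $K$.* Put $\eta=t/(4R)$. By volume comparison, the symmetric body $K_S$ is covered by at most $(3/\eta)^m$ translates of $\eta K_S$. Their centers can be taken to be restrictions of functions $g_j\in K$. So each $g\in K$ agrees on $S$ with some $g_j+\eta h$, $h\in K$. Then

$$g-g_j-\eta h\in3K^0,\qquad\|\eta h\|_Q\le t/4.$$

Choose $\epsilon=ct$ so that Step 3 covers $3K^0$ by $e^{Cm}$ balls of radius $t/5$. Then $(12R/t)^me^{Cm}$ balls of radius less than $t/2$ cover $K$, which contains a translate of $\mathcal G$. Step 2 completes the proof. ∎

**Remark.** Convexity is essential. Under the uniform law on $N$ points, the $N$ indicators of singletons are equidistant, while their fat-shattering dimension is at most 1.

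Write $r=r_n$. If $nr^2<1$, the minimum in (3) occurs at $m=0$, and $\mathcal C$ has uniform diameter $2r$. Otherwise we use $v(\mathcal C,2r)\le nr^2$. Fix $t=\max(1,2/c)\,r$, with $c$ from Lemma 1, and call a maximal $t$-separated subset of $\mathcal C$ a *net*.

**Lemma 2.** Suppose $nr^2\ge1$. Let $\mathcal N$ be a net in $L_2(Q)$, let $f_0$ be any function, and put $\rho_h^2=\|h-f_0\|_Q^2+t^2$. Suppose that random variables $Z_h$ satisfy $P\{Z_h\ge u\}\le\exp(-bnu^2/\rho_h^2)$ for all $u>0$. Then, for $a>0$,

$$E\max_{h\in\mathcal N}\big(Z_h-a\|h-f_0\|_Q^2\big)\le C(a,b)\,r^2.$$

**Proof.** The intersection of $\mathcal C$ with a ball is convex. By Lemma 1, at most $(4j)^{Cnr^2}$ net points lie within $jt$ of $f_0$. Since $nr^2\ge1$,

$$\sum_he^{-a^2bn\rho_h^2}\le\sum_{j\ge1}\Big[(4j)^Ce^{-a^2b(j-1)^2}\Big]^{nr^2}\le e^{C(a,b)nr^2}.$$

Also $P\{Z_h-a\rho_h^2\ge u\}\le\exp(-2abnu-a^2bn\rho_h^2)$. Take a union bound and integrate over $u$. ∎

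## 3. Matching Risk Bounds

All our lower bounds for targets in $\mathcal C$ come from the following calculation.

**Lemma 3.** Suppose that $f_\theta=f_0+\sum_{j=1}^k\theta_jg_j$ agrees $\mu$-almost everywhere with a member of $\mathcal C$, for each $\theta\in[-1,1]^k$. If each $g_j$ has distance at least $\delta>0$ from the span of the others, then

$$R_n(\mu)\ge\frac{k}{n+\pi^2/\delta^2}.$$

**Proof.** Let $G$ be the Gram matrix of the $g_j$, so that $(G^{-1})_{jj}\le\delta^{-2}$. Let $Y=\pm2$ have conditional mean $f_\theta(X)$. The Fisher information of one observation is $E[gg^{\mathsf T}/(4-f_\theta^2)]\preceq G$. The prior density $\prod_j\cos^2(\pi\theta_j/2)$ has information $\pi^2I$.

By projection, we may take the estimator to be $f_{\hat\theta}$ with $\hat\theta\in\mathbb R^k$. The van Trees inequality [26] gives $E(\hat\theta-\theta)(\hat\theta-\theta)^{\mathsf T}\succeq(nG+\pi^2I)^{-1}$. So the Bayes risk is at least $\mathrm{tr}\,(nI+\pi^2G^{-1})^{-1}$. Apply Jensen's inequality to the eigenvalues of $G^{-1}$. ∎

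Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical norm and inner product. With independent random signs $\sigma_i$, put

$$W_n=\sup_{x_1,\dots,x_n}\ \sup_{f_0\in\mathcal C}\ E\sup\big\{\langle\sigma,f-f_0\rangle_n:\ f\in\mathcal C,\ \|f-f_0\|_n\le r_n\big\}.$$

**Theorem 1.** For every convex class $\mathcal C$ bounded by 1 and every $n\ge1$,

$$r_n^2/33\le R_n\le Cr_n^2,\tag{7}$$

$$c(r_n^2+W_n)\le\bar R_n\le C(r_n^2+W_n).\tag{8}$$

Least squares over $\mathcal C$ attains the upper bound in (8).

**Proof.** *Lower bound in (7).* Take $\mu$ uniform on $m$ points that carry a cube of half-side $s<s_m$. Lemma 3 applies with $g_j=s1_{\{x_j\}}$ and $\delta^2=s^2/m$. Letting $s\to s_m$ gives

$$R_n\ge\frac{\min(s_m^2,\,m/n)}{1+\pi^2}.\tag{9}$$

If $s_1^2<1/n$, use $m=1$ and $r^2\le s_1^2$. Otherwise use the largest $m$ with $s_m^2\ge m/n$, for which $r^2\le3m/n$.

*Upper bound in (7).* If $nr^2<1$, any fixed member of $\mathcal C$ has risk at most $4r^2$. Otherwise let $\hat f$ be the least squares estimator over a net $\mathcal N$ for $\|\cdot\|_n$. Condition on the inputs. Let $f_0\in\mathcal N$ be within $t$ of $f^*$, and put $\xi_i=Y_i-f^*(X_i)$. From $\|\hat f-f^*\|_n^2\le t^2+2\langle\xi,\hat f-f_0\rangle_n$ we get

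$$\|\hat f-f_0\|_n^2\le8t^2+\max_{h\in\mathcal N}\big(8\langle\xi,h-f_0\rangle_n-\|h-f_0\|_n^2\big).$$

Hoeffding's inequality and Lemma 2 give $E\|\hat f-f^*\|_n^2\le Cr^2$.

To pass to $L_2(\mu)$, use a paired sample, as in [8]. Draw an independent copy $(X_i')$ of the inputs, with empirical norm $\|\cdot\|_{n}'$. Let $Q$ be the empirical law of all $2n$ points, and choose a net that depends only on $Q$. For $h$ in this net, put $g=h-f^*$ and $Z_h=\|g\|_n'^2-\|g\|_n^2$.

Given the unordered pairs $\{X_i,X_i'\}$, the variable $Z_h$ is a sum with independent random signs. Its squared coefficients total at most $8\|g\|_Q^2/n$. Lemma 2 with $a=1$ therefore gives

$$E\max_h\big(\|h-f^*\|_n'^2-3\|h-f^*\|_n^2\big)\le Cr^2.$$

Each member of $\mathcal C$ is within $\sqrt2\,t$ of a net point in both empirical norms. Hence every estimator $\tilde f$ with values in $\mathcal C$ satisfies

$$E\|\tilde f-f^*\|^2=E\|\tilde f-f^*\|_n'^2\le12E\|\tilde f-f^*\|_n^2+Cr^2.\tag{10}$$

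This proves (7).

*An offset bound.* Fix $x_1,\dots,x_n$, a function $f_0$ bounded by 1, and 14-Lipschitz maps $\psi_i$ on $[-1,1]$ with $\psi_i(f_0(x_i))=0$. We claim that

$$E\sup_{f\in\mathcal C}\Big\{\frac1n\sum_i\sigma_i\psi_i(f(x_i))-\frac12\|f-f_0\|_n^2\Big\}\le C(r^2+W_n).\tag{11}$$

For $h\in\mathcal C$, let $U_h$ be the supremum of the first term over $f\in\mathcal C$ with $\|f-h\|_n\le t$. The contraction inequality [6, Theorem 11.6] and convexity give $EU_h\le14(t/r)W_n$. If $nr^2<1$, the same argument at radius $2r$ covers the whole class and proves (11).

Otherwise, note that $U_h$ is convex in $\sigma$, with Lipschitz constant $L=14(\|h-f_0\|_n+t)/\sqrt n$. Thus $P\{U_h-EU_h\ge u\}\le e^{-u^2/(8L^2)}$ by [6, Theorem 6.10]. Within distance $t$ of $h$ we have $\|f-f_0\|_n^2\ge\frac12\|h-f_0\|_n^2-t^2$. Lemma 2, applied to $U_h-EU_h$ on a net, proves (11).

*Upper bound in (8).* Let $P$ and $P_n$ denote true and empirical expectation. Put

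$$g=f-f_{\mathcal C},\qquad\ell_f=(Y-f)^2-(Y-f_{\mathcal C})^2,\qquad\psi_f=2\ell_f-\tfrac12g^2.$$

The function $\psi_f$ is 14-Lipschitz in $f(X)$ and vanishes when $f(X)=f_{\mathcal C}(X)$. Convexity gives $P\ell_f=\mathcal E(f)\ge Pg^2$, so

$$P\ell_f-2P_n\ell_f\le(P-P_n)\psi_f-\tfrac12(P+P_n)g^2.$$

Let $\hat f$ minimize $P_n\ell_f+p(f)$ over $\mathcal C$, where $p\ge0$ is any penalty. Symmetrization gives

$$E\mathcal E(\hat f)\le2\inf_{f\in\mathcal C}\{\mathcal E(f)+p(f)\}+2E\sup_{f\in\mathcal C}\Big\{\frac1n\sum_i\sigma_i\psi_f(X_i,Y_i)-\frac12\|g\|_n^2-p(f)\Big\}.\tag{12}$$

Now take $p=0$ and use (11).

*Lower bound in (8).* We use random labels as in [14], but repeat each input. Choose $x_1,\dots,x_n$ and $f_0$ attaining at least $W_n/2$. For an integer $q$, draw independent signs $\sigma_{il}$, $i\le n$, $l\le q$. Let $(X,Y)$ be uniform on the $qn$ pairs $(x_i,f_0(x_i)+\sigma_{il})$. With $g=f-f_0$, the improvement of $f$ over $f_0$ in squared loss is

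$$\Gamma(f)=\frac1{qn}\sum_{i,l}\big(2\sigma_{il}g(x_i)-g(x_i)^2\big).$$

Since $E|\sum_l\sigma_{il}|\ge\sqrt{q/3}$, Jensen's inequality gives

$$E\sup_{f\in\mathcal C}\Gamma(f)\ge W_n/\sqrt{3q}-r^2.$$

Enlarge the set of sampled indices $(i,l)$ to a set $J$ of size exactly $n$, without looking at the signs. Given $J$, the signs outside $J$ are independent of the estimator. So any $\hat f$ with values in $\mathcal C$ satisfies, by (11),

$$E\Gamma(\hat f)\le\frac1qE\sup_{f\in\mathcal C}\frac1n\sum_{(i,l)\in J}\big(2\sigma_{il}g(x_i)-g(x_i)^2\big)\le\frac Cq(r^2+W_n).$$

Taking $q$ to be a large absolute constant gives $\bar R_n\ge cW_n-Cr^2$. Combine this with $\bar R_n\ge R_n\ge r^2/33$. ∎

**Remark.** The term $W_n$ cannot be dropped. For all functions bounded by $s$ on an infinite set, $r_n=W_n=s$.

We turn to model selection. The next theorem holds separately for each input distribution.

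**Theorem 2.** Let $\Phi$ be any dictionary bounded by 1, and let $\mu$ be any input distribution.

(a) Inequality (4) holds for every $n\ge1$.

(b) There is an absolute integer $C$ such that $a_{Cm}^2(\mu)\le Cs_m^2$ for all $m\ge1$.

(c) Suppose that $\Phi$ has dimension $D$ and $n\ge2$. Let $\hat f$ minimize

$$\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\frac{\kappa mD\log n}{n}$$

over $m\ge1$ and $f\in\mathcal F_m$, where $\kappa$ is a sufficiently large absolute constant. Put $n'=\lceil n/(D\log n)\rceil$. Whether or not the target is in $\mathcal C$,

$$E\mathcal E(\hat f)\le C\min\left\{R_{n'}(\mu)+\frac1{n'},\ \ D\log n\,\Big(R_n(\mu)+\frac1n\Big)\right\}.$$

**Proof.** (a) Set $k=\lfloor2nR_n(\mu)\rfloor+1$ and $s=\pi k/\sqrt n$. Fix $f=\sum_jw_j\phi_j\in\mathcal C$ and put $h_j=(\phi_j-\phi_1)/2$. For an index set $J$, let $G_J$ be the Gram matrix of $(h_j)_{j\in J}$. Among sets with $|J|\le k$, choose one maximizing

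$$(\det G_J)^{1/2}s^{-|J|},$$

the empty set having value 1. Volumes of selected atoms also underlie the analysis in [13].

Suppose $|J|=k$. Deleting an index cannot increase the objective, so each $h_j$, $j\in J$, has distance at least $s$ from the span of the others. Apply Lemma 3 with

$$f_0=\frac1{2k}\sum_{j\in J}(\phi_j+\phi_1),\qquad g_j=h_j/k,\qquad\delta=s/k.$$

It gives $R_n(\mu)\ge k/(2n)$, contrary to the choice of $k$.

Hence $|J|<k$. Adding an index cannot increase the objective either, so every $h_j$ is within $s$ of $V=\mathrm{span}\{h_i:i\in J\}$. We may write

$$\phi_j=\phi_1+v_j+e_j,\qquad v_j\in V,\quad\|e_j\|\le2s.$$

We now round the weights by a random walk of the kind used in [4] and [10]. Call $j$ active if $0<w_j<1/k$, and suppose there are $N\ge2k$ active indices. Consider vectors $u$ supported on them with $\sum u_j=0$ and $\sum u_jv_j=0$. These form a space of dimension at least $N-k\ge N/2$. The quadratic form $\|\sum u_je_j\|^2$ has trace at most $4s^2N$. So the space contains a Euclidean unit vector $u$ with

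$$\Big\|\sum_ju_j\phi_j\Big\|^2=\Big\|\sum_ju_je_j\Big\|^2\le8s^2.$$

Replace $w$ by $w+\lambda u$. Here $\lambda$ has mean zero and takes the positive and negative values at which an active weight first reaches $0$ or $1/k$. The weights remain a probability vector, and the number of active indices falls. The function moves by a martingale increment of mean square at most $8s^2E\lambda^2$. Meanwhile $\sum w_j^2$ increases in expectation by $E\lambda^2$.

Stop when fewer than $2k$ indices are active. At most $k$ weights are at least $1/k$, so the resulting function $\tilde f$ lies in $\mathcal F_{3k}$. Only initially active weights have moved, and the sum of their squares is still at most $1/k$. Thus $E\tilde f=f$ and $E\|\tilde f-f\|^2\le8s^2/k$. For any target,

$$E\|\tilde f-f^*\|^2\le\|f-f^*\|^2+8s^2/k.$$

Since $f\in\mathcal C$ was arbitrary,

$$a_{3k}^2(\mu)\le8s^2/k\le80k/n.\tag{13}$$

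The left side of (4) is therefore at most $83k/n$, which proves (a).

(b) If $s_m>0$, take $n=\lceil m/s_m^2\rceil$. Theorem 1 gives $R_n(\mu)\le Cs_m^2$. Hence $k\le Cm$, and (13) proves the claim. If $s_m=0$, then $k\le Cm$ for every $n$, and we let $n\to\infty$.

(c) Apply (12), letting $p(f)$ be the penalty of the smallest model that contains $f$. Covering the atoms and the weights separately gives an empirical $2/n$-cover of $\mathcal F_m$ with at most $(3n)^{m(D+1)}$ members. For each member, Hoeffding's inequality gives

$$P\Big\{\frac1n\sum_i\sigma_i\psi_f(X_i,Y_i)-\frac12\|g\|_n^2\ge u\Big\}\le e^{-nu/196},\qquad u>0.$$

Passing to the cover changes this expression by at most $32/n$. For large $\kappa$, a union bound over all the covers shows that the last term in (12) is at most $C/n$. We obtain the following version of the bound in [8]:

$$E\mathcal E(\hat f)\le2\min_m\left\{a_m^2(\mu)+\frac{\kappa mD\log n}{n}\right\}+\frac Cn.\tag{14}$$

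Apply (4) at sample sizes $n'$ and $n$. When $n<D\log n$, the claim follows instead from $\mathcal E\le9$. ∎

**Remark.** Part (b) is a Carathéodory theorem with fat-shattering dimension in place of linear dimension. Apply it under the empirical measure to the estimator that attains (7), and then use (10). This shows that the rate $r_n^2$ is always attained with at most $C(1+nr_n^2)$ terms.

For binary dictionaries, the exponent can also be read from determinants. This parallels the determinant bound in discrepancy theory [16].

**Corollary.** Let $\Phi=-\Phi$ be an infinite class of $\pm1$-valued functions with finite VC dimension. Put

$$\Delta_k=\sup\big|\det(\phi_j(x_i))_{i,j\le k}\big|^{1/k},\qquad\beta=\limsup_k\frac{\log\Delta_k}{\log k},$$

where the supremum is over all points and all members of $\Phi$. Then $0\le\beta\le1/2$, and

$$\limsup_n\frac{\log R_n}{\log n}=\limsup_n\frac{\log\bar R_n}{\log n}=-\frac{2-2\beta}{3-2\beta}.$$

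In particular, the exponent is the same for the symmetrized dual class, in which inputs and parameters exchange roles.

**Proof.** An infinite family of sign functions has infinite rank, so $\Delta_k\ge1$. Hadamard's inequality gives $\Delta_k\le\sqrt k$.

In the proof of Theorem 2(a), the $h_j$ now belong to $\mathcal C$. For $|J|=k$, the Cauchy–Binet formula and multilinearity give $\det G_J\le\Delta_k^{2k}/k!$. With $s^2=3\Delta_k^2/k$, the empty set therefore beats every set of size $k$. The rounding argument yields $a_{3k}^2(\mu)\le24\Delta_k^2/k^2$ for all $k$ and $\mu$. A VC class has finite dimension [25, Theorem 2.6.4], so (14) gives the upper bound.

Conversely, suppose $R_n=O(n^{-2\alpha/(1+2\alpha)})$ with $\alpha>0$. Taking $n$ to be a small multiple of $m^{1+2\alpha}$ in (9) gives $s_m=O(m^{-\alpha})$. By (5), $\log N(\epsilon,\mathcal C)=O(k)$ at $\epsilon=(\log k/k)^\alpha$, uniformly in $Q$. On any $k$ points, $\mathcal C$ contains cross-polytopes of volume $2^k|\det(\phi_j(x_i))|/k!$. Comparing volumes gives $(2\Delta_k)^k/k!\le e^{O(k)}(5\epsilon)^k$. Hence $\Delta_k=O(k\epsilon)$ and $\alpha\le1-\beta$. ∎

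## 4. Application to Deep Network Estimation

Fix a layered, fully connected architecture of threshold units on $\mathbb R^d$, with one $\pm1$-valued output. Suppose it has $w$ units in its first layer and $M$ adjustable parameters in all. Let $\Phi$ be the class of functions it computes. A single unit gives, up to scaling and constant terms, the one hidden layer networks of [8]. Larger architectures give convex combinations of deep networks.

The standard entropy bound for convex hulls [25, Theorem 2.6.9] leads to the rate $n^{-(D+2)/(2D+2)}$. Its exponent tends to $1/2$ as the architecture grows. The true exponent depends only on the number of inputs.

**Theorem 3.** For every such architecture and all $d,n\ge2$,

$$c_d\,n^{-\frac{d+1}{2d+1}}\le R_n\le\bar R_n\le C_d\,(wM\log n)^{\frac d{2d+1}}\,n^{-\frac{d+1}{2d+1}}.$$

Least squares over $\mathcal C$ attains the upper bound. The penalized estimator of Theorem 2 attains the same power of $n$, within a logarithmic factor.

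**Proof.** The class $\Phi$ contains the sign functions of half-spaces. For their hull, $s_m\ge c_dm^{-(d+1)/(2d)}$; this is the lower bound on the $\gamma$-VC dimension of half-spaces in [1]. Inequality (9) gives the first bound.

For the upper bound we use the coloring method of [17]. By [7], any even number $m$ of points in $\mathbb R^d$ can be paired so that each half-space separates at most $C_dm^{1-1/d}$ pairs. A network can distinguish the points of a pair only if a first-layer unit does. So it distinguishes at most $C_dwm^{1-1/d}$ pairs. Also, $\Phi$ has at most $(m+1)^M$ restrictions to these points, by counting dichotomies one unit at a time [3].

Give opposite random signs to the two points in each pair. Hoeffding's inequality, a union bound and (2) give

$$s_m^2\le A\,m^{-1-1/d}\quad(m\le n),\qquad A=C_dwM\log n.$$

Odd $m$ are covered by monotonicity and $s_1\le1$.

Put $\rho^2=A^{d/(2d+1)}n^{-(d+1)/(2d+1)}$. We may assume $\rho<1$. Taking $m=\lfloor n\rho^2\rfloor$ in (3) gives $r_n^2\le2\rho^2$. On any $n$ points, the fat-shattering dimension at scale $\epsilon$ is at most $n\rho^2(\rho/\epsilon)^{2d/(d+1)}$. Dudley's entropy integral and Lemma 1 now give

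$$W_n\le C\rho\int_0^{3\rho}(\rho/\epsilon)^{d/(d+1)}\sqrt{\log(6\rho/\epsilon)}\,d\epsilon\le C_d\rho^2.$$

Theorems 1 and 2(c) complete the proof. ∎

**Remark.** Other discrepancy bounds can be used in the same way. Indicators of axis-parallel boxes in $\mathbb R^d$, from which regression trees are built, have discrepancy $O_d((\log m)^{d-1/2})$ on $m$ points [20]. The calculation above then bounds the regret of least squares over their symmetric hull by $C_dn^{-2/3}(\log n)^{(2d-1)/3}$. Fang *et al* [11] obtained this order for lattice designs. Here it holds for every input distribution and every bounded target.
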